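# Implicit Payment Computation on Connected Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaioff, Kleinberg and Slivkins showed that one call to an implementable allocation rule suffices to build a truthful-in-expectation mechanism that almost always returns the rule's outcome. Their transformation needs each type space to be an interval or a star-convex set. We give a transformation that needs no convexity. It makes one call, has the same probability of error, and applies to every type space that is connected by paths of finite length and separable in the path metric.

We also determine how far such a theorem can go. For compact semialgebraic type spaces, single-call transformations with arbitrarily small error exist if and only if each type space is connected or lies on a line. In all other cases no bounded number of calls suffices. On $k$-dimensional domains our payments have finite moments of every order below $k/(k-1)$, and this exponent is optimal.

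## 1. Introduction

An implementable allocation rule does not come with its payments. These depend on what the rule would have done on other bids, and it may be expensive or impossible to find out.

The main theorem of Babaioff, Kleinberg and Slivkins [2015], henceforth BKS, removes this difficulty when each agent's value is linear in one parameter that ranges over an interval. Their mechanism changes each of the $n$ bids with probability $\mu$, runs the rule once, and pays random rebates. It is truthful in expectation, is individually rational for every realization, and agrees with the rule with probability at least $1-n\mu$. BKS extend the theorem to non-negative multi-parameter types that are closed under scaling toward zero.

In both results a bid moves along a line segment inside the type space. Many type spaces lack such segments. An agent with a private discount factor $\theta$ values a delay $\tau$ at $\theta^\tau$, so her types form a curve. Normalized valuations with small support form a union of faces of a simplex. One cannot simply enlarge these domains, because the black box need not be defined, or implementable, outside them.

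### 1.1 Connected domains

**Our contributions.** Our main result (Theorem 4.5) is a single-call transformation for every *path-separable* domain. This means that any two types are joined by a path of finite length, and that some countable set of types is dense in the resulting metric. Examples include all separable convex sets, all connected compact semialgebraic sets, and all differentiable Lipschitz families of valuations indexed by a cube. Values may have either sign.

The mechanism is exactly truthful in expectation and agrees with the rule with probability at least $1-n\mu$. If the path metric is bounded, it is individually rational for every realization, at the price of a subsidy whose expectation does not depend on the bids. No subsidy is needed when values increase in the private parameters, however nonlinear they are.

### 1.2 The limits of implicit payment computation

Finite type spaces might seem easier than connected ones, since they leave more freedom in choosing payments. Outside dimension one, this is not so.

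**Our contributions.** For a class of type spaces that includes all compact semialgebraic sets, we prove that single-call transformations exist exactly when each type space is connected or lies on a line (Theorem 7.1). Otherwise, error $\varepsilon$ requires $\Omega(\varepsilon^{-1/2})$ calls, even if they are adaptive. So in this class, *whenever some bounded number of calls suffices, one call does*. Three non-collinear types already give an impossible domain.

### 1.3 Other contributions

Our theorem has three costs that are absent from BKS: the rebates can be unbounded, individual rationality can require a subsidy, and separability is assumed. Theorem 8.1 shows that none of them can be avoided by a mechanism that allocates according to its single call. Rebates are bounded on curves, and also on domains of any dimension if an agent can be removed from the outcome after the call.

The improvement is in the range of domains. We do not improve the rebate bounds of BKS on the domains that they cover.

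### 1.4 Map of the paper

Section 3 gives the model. The transformation is in Section 4, bounds on its payments are in Section 5, and nonlinear valuations are treated in Section 6. Section 7 proves the characterization and Section 8 proves the optimality results. Section 9 lists open questions.

## 2. Related work

Archer et al. [2004] estimate a payment integral from one random point, using an extra call per agent. BKS avoid the extra calls. We keep the outline of their mechanism: resample independently, charge the reported value, and pay a rebate scaled by $1/\mu$. They also report a two-call implementation due to Segal, on which Proposition 5.2 is modeled.

Wilkens and Sivan [2012] show that the BKS trade-off between error and largest rebate is optimal for positive single-parameter types. They also give a single-call reduction for maximal-in-distributional-range rules, which replaces bids by zero. Resampling from a fixed distribution is familiar from Bayesian reductions [Hartline and Lucier 2010]. Dughmi et al. [2017] compute implicit payments under star-convexity. Dobzinski and Ron [2021] handle convex domains by reducing them to the scalable case. We know of no earlier single-call transformation for general implementable rules beyond star-convex sets.

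The envelope formula along paths goes back to Holmström [1979] and Milgrom and Segal [2002]. Chung and Olszewski [2007] and Heydenreich et al. [2009] characterize when payments are unique. Our impossibility result concerns a different question: whether *any* valid payments can be generated.

Several of our tools are standard. Estimating a telescoping series from one random term is the debiasing method of Rhee and Glynn [2015], which we combine with chaining. That finitely many samples yield only polynomial expectations goes back to Halmos [1946]; see Hirano and Porter [2012] for related obstructions to unbiased estimation. Our use of Markov's inequality follows Nisan and Szegedy [1994].

## 3. Preliminaries

**Domains.** There are $n$ agents and a measurable space $\mathcal O$ of outcomes. A *type* is a bounded measurable function $t:\mathcal O\to\mathbb R$, with norm $\|t\|=\sup_o|t(o)|$. Agent $i$ has type space $\mathcal T_i$, and $\mathcal T=\prod_i\mathcal T_i$. Agents are risk neutral and have quasi-linear utilities. An *allocation rule* $\mathcal A$ is a measurable, possibly randomized map from $\mathcal T$ to $\mathcal O$.

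**Mechanism properties.** A mechanism is *truthful* if reporting her type maximizes each agent's expected utility, whatever the others bid. It is *individually rational* (IR) if this expected utility is non-negative, and *universally ex-post IR* if a truthful agent's utility is non-negative in every realization. It has *no positive transfers* if all expected payments are non-negative.

**Characterization.** A one-agent rule $B$ on a type space $T$ is *cycle-monotone* if
$$\sum_{j=0}^{m-1}\mathbb E\big[(t_{j+1}-t_j)(B(t_j))\big]\le0$$
for every cycle $t_0,\dots,t_m=t_0$ in $T$. A rule $\mathcal A$ is cycle-monotone if each rule $\mathcal A(b_{-i},\cdot)$ is. Mixtures of cycle-monotone rules are cycle-monotone. In single-parameter domains the property is ordinary monotonicity.

**Theorem 3.1** (Rochet [1987]). *A rule $B$ is cycle-monotone if and only if it has a potential, that is, a function $U:T\to\mathbb R$ with*
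$$U(t)\ge U(b)+\mathbb E\big[(t-b)(B(b))\big]\qquad\text{for all }t,b\in T.\tag{1}$$

Potentials are exactly the utility functions of truthful implementations of $B$. By (1) they are 1-Lipschitz.

**Transformations.** A *$(q,\varepsilon)$-transformation* for a domain receives bids $b$ and makes at most $q\ge1$ adaptive calls to an unknown rule $\mathcal A$ at points of $\mathcal T$. Each call returns a fresh sample. It then outputs an outcome and payments. For every cycle-monotone $\mathcal A$, we require integrable payments, truthfulness, and an outcome within total variation distance $\varepsilon$ of $\mathcal A(b)$.

A *single-call transformation with error $\varepsilon$* is a $(1,\varepsilon)$-transformation that always outputs the outcome returned by its call.

**Paths.** A *path of length $\ell>0$* in $T$ is a 1-Lipschitz map $\gamma:[0,\ell]\to T$ such that, for almost every $s$, the derivative $\dot\gamma_s(o)=\frac{d}{ds}\gamma_s(o)$ exists for all $o$. We put $\dot\gamma_s=0$ on the exceptional null set, so $|\dot\gamma|\le1$. In finite dimension the differentiability condition is automatic. A path can be slowed down to any greater length. It is *ascending* if $\dot\gamma\ge0$.

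The *path metric* $\rho(t,t')$ is the infimum of the lengths of paths from $t$ to $t'$. We call $T$ *path-separable* if $\rho$ is finite and $(T,\rho)$ has a countable dense subset.

## 4. The generic transformation for connected domains

**Theorem 4.1 (Informal).** *If all type spaces are path-separable, then for each $\mu\in(0,1)$ there is a single-call transformation with error at most $n\mu$. If the path metrics are bounded, it can be made universally ex-post IR.*

The natural attempt is to move a bid to a random point on a path from a base type to that bid. This reveals what is needed for the payment. But it also lets the agent choose the path on which her allocation is evaluated, and for curved paths cycle-monotonicity does not control her gain from that choice.

We therefore replace the bid by a *decoy* whose distribution ignores the bid. One distribution must then serve all bids at once. This is possible because countably many paths suffice to reach every type in the limit.

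### 4.1 Integrating along paths

We include the standard proof of the envelope formula.

**Lemma 4.2.** *If $U$ is a potential of $B$ and $\gamma$ is a path of length $\ell$, then*
$$U(\gamma_\ell)-U(\gamma_0)=\int_0^\ell\mathbb E\big[\dot\gamma_s(B(\gamma_s))\big]\,ds.$$

*Proof.* The function $U\circ\gamma$ is Lipschitz, so it is the integral of its derivative. Take an interior point $s$ where this derivative and all the derivatives $\dot\gamma_s(o)$ exist. Apply (1) with $t=\gamma_{s+h}$ and $b=\gamma_s$, divide by $h$, and let $h\to0$ from each side. Bounded convergence gives $(U\circ\gamma)'(s)=\mathbb E[\dot\gamma_s(B(\gamma_s))]$. ∎

### 4.2 Decoy procedures

**Definition 4.3.** A *decoy procedure* for $T$ with base type $z\in T$ consists of a random seed $w$, a decoy $y(w)\in T$, and a measurable function $G_b(w,o)$ for each $b\in T$, with the following properties.

1. The seed and the decoy do not depend on $b$.
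2. There are integrable functions $0\le H_b^-\le H_b$ with $-H_b^-(w)\le G_b(w,o)\le H_b(w)$.
3. For every cycle-monotone $B$, the function $b\mapsto\mathbb E[G_b(w,B(y(w)))]$ is a potential of $B$ that vanishes at $z$.

The *descent* of the procedure is $S=\sup_b\mathbb E[H_b^-]$.

Applying property 3 to the constant rule $o$ gives
$$(b-z)(o)=\mathbb E[G_b(w,o)]\ge-S.\tag{2}$$

**Proposition 4.4.**

*(a) A path-separable $T$ has a decoy procedure for each base type $z$, with $S\le3\sup_b\rho(z,b)$.*

*(b) Suppose $T$ is the image of a path of length $\ell$, or is a compact subset of a line and has diameter $\ell$. Then it has a decoy procedure with $H_b=\ell$.*

*Proof.* We may assume that $T$ has at least two points.

(a) A *network* is a countable family of paths $\gamma^j$, of lengths $\ell_j$, together with a *route* for each $b\in T$. A route is a finite or infinite sequence of network paths of finite total length. It starts at $z$, each path starts where the previous one ends, and the endpoints end at or converge to $b$. The route of $z$ may be empty.

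Given a network, choose weights $\pi_j>0$ that sum to 1. Let $N_j(b)$ count the uses of $\gamma^j$ in the route of $b$. The seed is $w=(j,s)$, where $j$ has distribution $\pi$ and $s$ is uniform on $[0,\ell_j]$. Set
$$y(w)=\gamma^j_s,\qquad H_b(w)=\frac{N_j(b)\,\ell_j}{\pi_j},\qquad G_b(w,o)=H_b(w)\,\dot\gamma^j_s(o).\tag{3}$$
Let $H_b^-(w)$ be $0$ if $\gamma^j$ is ascending, and $H_b(w)$ otherwise.

Then $\mathbb E[H_b]$ is the length of the route of $b$, so properties 1 and 2 hold. If $U$ is a potential of $B$, Lemma 4.2 gives
$$\mathbb E[G_b(w,B(y))]=\sum_jN_j(b)\big(U(\gamma^j_{\ell_j})-U(\gamma^j_0)\big)=U(b)-U(z).$$
Here the series converges absolutely, so we may sum it in route order and use the continuity of $U$. This is property 3.

To build a network, take a countable $\rho$-dense set that contains $z$. Join each ordered pair of distinct points in it by a path of length at most twice their distance. For $b\ne z$ let $r=\rho(z,b)$ and $u_0=z$, and choose points $u_m$ of the set with $\rho(u_m,b)\le2^{-m-2}r$ for $m\ge1$. The route through $u_0,u_1,\dots$ has length at most $2(r+r/2)=3r$.

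(b) Let $s$ be uniform on $[0,\ell]$. For a path $\gamma$, choose $s_b$ with $\gamma_{s_b}=b$, taking $z=\gamma_0$ and $s_z=0$. Set $y=\gamma_s$ and $G_b=\ell\,\mathbf 1[s<s_b]\,\dot\gamma_s(o)$. Lemma 4.2 gives property 3. If $\gamma$ is ascending we can take $H_b^-=0$.

For a subset of a line, write $T=\{z+rv:r\in J\}$, where $\|v\|=1$ and $J\subset[0,\ell]$ is compact and contains $0$. Let $\lfloor s\rfloor$ be the largest element of $J$ that is at most $s$. Set $y=z+\lfloor s\rfloor v$ and $G_{z+rv}=\ell\,\mathbf 1[s<r]\,v(o)$. Cycles of length two show that $a(r)=\mathbb E[v(B(z+rv))]$ is non-decreasing on $J$. Hence $\int_r^{r'}a(\lfloor s\rfloor)\,ds\ge(r'-r)a(r)$ for all $r,r'\in J$, which is (1). ∎

### 4.3 The generic transformation

Fix $\mu\in(0,1)$ and a decoy procedure for each agent $i$, with base type $z_i$ and descent $S_i$.

> **Mechanism 1.**
> 1. Collect the bids $b$.
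> 2. Mark each agent independently with probability $\mu$, and draw independent seeds $w_i$. Let $x_i=y_i(w_i)$ if $i$ is marked, and $x_i=b_i$ otherwise.
> 3. Call $\mathcal A$ on $x$, and implement the resulting outcome $o$.
> 4. Charge agent $i$ the amount $b_i(o)-R_i$. The rebate $R_i$ is $0$ if $i$ is unmarked, and otherwise
> $$R_i=(b_i-z_i)(o)+\frac{1-\mu}{\mu}\,G_{b_i}(w_i,o).$$

When all $S_i$ are finite, the *insured* version adds the following amount to the rebate of each marked agent:
$$S_i+\frac{1-\mu}{\mu}\Big(H^-_{b_i}(w_i)+S_i-\mathbb E[H^-_{b_i}]\Big).\tag{4}$$

**Theorem 4.5.** *Suppose each type space is path-separable or is a compact subset of a line, so that decoy procedures exist. For any choice of these procedures and every cycle-monotone rule $\mathcal A$:*

*(a) Mechanism 1 is truthful.*

*(b) Its outcome equals $\mathcal A(b)$ with probability at least $(1-\mu)^n\ge1-n\mu$.*

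*(c) A truthful agent of type $z_i$ has expected utility zero. If all $z_i\ge0$, there are no positive transfers.*

*(d) If all $S_i$ are finite, the insured version satisfies (a) and (b) and is universally ex-post IR. It lowers agent $i$'s expected payment by exactly $S_i$.*

Two remarks precede the proof.

- If $\mathcal A$ is cycle-monotone for each realization of nature's randomness, then the mechanism is truthful for each such realization. Just apply the theorem with that realization fixed.
- The argument for agent $i$ uses only that $x_{-i}$ is independent of her bid and her resampling. So the BKS procedure can be used for some agents and decoys for the rest.

*Proof.* Fix $i$ and $b_{-i}$, and drop the subscript $i$. Let $B(t)=\mathcal A(x_{-i},t)$, with $x_{-i}$ drawn as in step 2. As a mixture of cycle-monotone rules, $B$ is cycle-monotone. Let $U$ be the potential given by property 3. The expected utility of type $t$ from bid $b$ is
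$$(1-\mu)\Big(\mathbb E\big[(t-b)(B(b))\big]+U(b)\Big)+\mu\,\mathbb E\big[(t-z)(B(y))\big].\tag{5}$$
The last term does not depend on $b$. By (1), the first is maximized at $b=t$. This proves (a).

If no agent is marked then $x=b$, which proves (b).

Expression (5) vanishes at $t=b=z$. By truthfulness, type $z$ gets utility at most zero from any bid. The expected payment for any bid is therefore at least $\mathbb E[z(o)]$, which proves (c).

The expected amount added by insurance is $\mu S+(1-\mu)S=S$ for every bid, so incentives are unchanged. A truthful agent's realized utility is her rebate. For a marked agent this is
$$\big((b-z)(o)+S\big)+\frac{1-\mu}{\mu}\Big(\big(G_b+H_b^-\big)+\big(S-\mathbb E[H_b^-]\big)\Big).$$
All three inner terms are non-negative, by (2) and Definition 4.3. This proves (d). ∎

## 5. Improved bounds on payments

Let $L=\sup_b\mathbb E[H_b]$. Then $S\le L$, and $\|b-z\|\le L$ by the identity in (2). In either version of the mechanism, a marked agent's rebate therefore satisfies
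$$|R_i|\le2(H_b+L)/\mu.\tag{6}$$
In the cases of Proposition 4.4(b), this is at most $4\ell/\mu$.

### 5.1 Domains of finite dimension

**Theorem 5.1.** *Let $\Lambda=\sup_b\rho(z,b)$ be finite, and let $k\ge1$. Suppose that for each $m\ge1$, the space $\mathcal T_i$ is covered by at most $C2^{km}$ $\rho$-balls of radius $2^{-m}\Lambda$. Then it has a decoy procedure with $S\le4\Lambda$ such that, in both versions of the mechanism,*
$$\mathbb E|R_i|^p\le C'\Lambda^p\mu^{1-p}\qquad\text{for }1\le p<\frac{k}{k-1}.$$
*The constant $C'$ depends only on $C$, $k$ and $p$.*

*Proof.* Let $Z_0=\{z\}$, and let $Z_m$ be the set of centers of the $m$-th cover. Give each point of $Z_m$ a parent in $Z_{m-1}$ at distance at most $2^{1-m}\Lambda$. Join the parent to it by a path of length $2^{2-m}\Lambda$. This defines a tree with finite levels.

For $b\in\mathcal T_i$, choose $u_m\in Z_m$ within $2^{-m}\Lambda$ of $b$. The level-$l$ ancestor of $u_m$ is within $2^{1-l}\Lambda$ of $b$. By König's lemma, the $u_m$ and their ancestors contain an infinite branch. It converges to $b$, and we take it as the route of $b$. Its length is $4\Lambda$.

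Give each level-$m$ path a weight proportional to $m^{-2}2^{-km}$. The normalizing sum is at most $2C$. A route uses one path per level, so (3) gives
$$\mathbb E[H_b^p]=\sum_{j\text{ in the route}}\ell_j^{\,p}\pi_j^{1-p}\le(4\Lambda)^p(2C)^{p-1}\sum_{m\ge1}m^{2(p-1)}\,2^{-m(p-k(p-1))}.\tag{7}$$
The series converges when $p>k(p-1)$. Now apply (6), recalling that the rebate is zero with probability at least $1-\mu$. ∎

### 5.2 Free disposal

A domain has *free disposal* if any agent can be removed from an outcome, so that her value becomes zero and the other agents' values are unchanged.

**Proposition 5.2.** *Assume free disposal, and suppose each type of agent $i$ is joined to $z_i$ by a path of length at most $\ell$. Then there is a universally ex-post IR $(1,n\mu)$-transformation whose rebates lie in $[0,2\ell/\mu]$.*

*Proof.* Mark agents as before. For a marked agent, take a path $\gamma$ of length $\ell$ from $z_i$ to $b_i$, and submit $x_i=\gamma_s$ with $s$ uniform. After the call returns $o$, remove her from the outcome and pay her $\frac{1-\mu}{\mu}\ell(1+\dot\gamma_s(o))$. Unmarked agents pay their reported values.

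Define $B$ as in the proof of Theorem 4.5, and let $U$ be any potential of it. By Lemma 4.2, type $t$ bidding $b$ has expected utility
$$(1-\mu)\big(\mathbb E[(t-b)(B(b))]+U(b)-U(z_i)+\ell\big).$$
By (1) this is maximized at $b=t$. The other claims are immediate. ∎

## 6. Application to nonlinear valuations

When values increase in the private parameters, the incentive and agreement guarantees of BKS hold without linearity.

**Theorem 6.1.** *Suppose each agent's types are $\{v_\theta:\theta\in[0,1]^k\}$, where $v_\theta(o)$ is non-negative, differentiable in $\theta$, and non-decreasing in each coordinate. Suppose also that $\|v_\theta-v_{\theta'}\|\le\Lambda\|\theta-\theta'\|_\infty$.*

*Then there is a single-call transformation with error at most $n\mu$ that is universally ex-post IR and has no positive transfers. Its rebates satisfy the moment bound of Theorem 5.1. For $k=1$ they can be taken to lie in $[0,\Lambda/\mu]$.*

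*Proof.* Take $z=v_0$. Let $\theta^{(m)}$ keep the first $m$ binary digits of each coordinate of $\theta$, writing $1=0.11\ldots$. Route $v_\theta$ through the images of the segments from $\theta^{(m-1)}$ to $\theta^{(m)}$.

Level $m$ has $2^{km}$ paths of length $2^{-m}\Lambda$, so the estimate (7) applies. All these paths are ascending, so $S=0$ and the insurance (4) vanishes. Parts (c) and (d) of Theorem 4.5 thus hold for the same mechanism.

For $k=1$, use the single ascending path of length $\Lambda$ in Proposition 4.4(b). The rebate is then at most $\Lambda+\frac{1-\mu}{\mu}\Lambda=\Lambda/\mu$. ∎

## 7. Characterization of domains

### 7.1 Preliminaries: tame type spaces

We now consider dot-product valuations. An agent's type space is a set $T\subset\mathbb R^d$, and $t(o)=t\cdot a(o)$ for a bounded measurable map $a:\mathcal O\to\mathbb R^d$. We assume that $a(\mathcal O)$ affinely spans $\mathbb R^d$. This just says that distinct vectors never give valuations that differ by a constant.

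A set is *quasi-convex* if any two of its points are joined inside it by a curve of length at most a fixed multiple of their distance. We call $T$ *tame* if it is compact and is a finite union of quasi-convex sets. Finite unions of compact convex sets are tame. So are compact semialgebraic sets, because every semialgebraic set is a finite union of quasi-convex sets [Kurdyka and Parusiński 2006].

**Theorem 7.1.** *If all type spaces are tame, the following are equivalent.*

*(i) Each type space is connected or lies on a line.*

*(ii) For every $\varepsilon>0$, there is a universally ex-post IR single-call transformation with error $\varepsilon$.*

*(iii) There is a $q$ such that a $(q,\varepsilon)$-transformation exists for every $\varepsilon>0$.*

*Moreover, if some type space is compact, disconnected and not contained in a line, then every $(q,\varepsilon)$-transformation has $q^2\varepsilon\ge c$, where $c>0$ depends only on the domain.*

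The lower bound has two steps. A transformation with few calls must choose utilities almost linearly in the rule. Outside dimension one there is only one linear choice, and it depends on how the rule would behave *between* the components of $T$. The hard rules are randomized, which both BKS and Theorem 4.5 allow.

### 7.2 Linearizing a transformation

Fix an agent with compact type space $T$, and fix the other bids. We use only rules that depend on this agent's bid alone. They are automatically cycle-monotone for the other agents.

Choose $d+1$ outcomes whose allocation vectors are affinely independent. Identify lotteries over them with points of the simplex that these vectors span, and let $\bar a$ be its barycenter. Let $\Omega$ be a closed ball containing $T$. For $f\in C^\infty(\mathbb R^d)$ with sufficiently small gradient on $T$, define the rule
$$\mathcal A_f(t)=\bar a+\nabla f(t).$$
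If $f$ is convex on $\Omega$, this rule has the potential $\bar a\cdot t+f(t)$, so it is cycle-monotone.

Fix a $(q,\varepsilon)$-transformation, and let $P_b(f)$ be the expected payment for bid $b$ under $\mathcal A_f$.

**Lemma 7.2.** *For each $b\in T$ there is a finite $\mathbb R^d$-valued measure $\sigma_b$ on $T$ with the following property. For every smooth $f$, the function $\theta\mapsto P_b(\theta f)$, where defined, is a polynomial of degree at most $q$ with linear coefficient $\int\nabla f\cdot d\sigma_b$.*

*Proof.* We may assume that exactly $q$ calls are made. Each of the $d+1$ outcomes $o$ has probability $(1+\theta\,g(o)\cdot\nabla f(x))/(d+1)$ under $\mathcal A_{\theta f}(x)$, for fixed vectors $g(o)$.

Let $x^r$ and $o^r$ be the $r$-th query and answer, and let $P$ be the realized payment. Write $\mathbb E_0$ for expectation under the constant rule $\mathcal A_0$. A change of measure gives
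$$P_b(\theta f)=\mathbb E_0\Big[P\prod_{r=1}^q\big(1+\theta\,g(o^r)\cdot\nabla f(x^r)\big)\Big].$$
Since $\mathbb E_0|P|<\infty$, we can take
$$\sigma_b(X)=\mathbb E_0\Big[P\sum_{r=1}^q g(o^r)\,\mathbf 1[x^r\in X]\Big].\tag{8}$$
∎

Define
$$D_{b,b'}(f)=b\cdot\nabla f(b)-b'\cdot\nabla f(b')-\int\nabla f\cdot d(\sigma_b-\sigma_{b'}).\tag{9}$$
This is linear in $f$ and depends only on the values of $\nabla f$ on $T$. It is also *additive*: $D_{b,b''}+D_{b'',b'}=D_{b,b'}$. In particular, $D_{b',b}=-D_{b,b'}$.

**Lemma 7.3.** *Let $f$ be smooth and convex on $\Omega$. If $0<q^2\varepsilon\le1/4$, then*
$$D_{b,b'}(f)\ge(b-b')\cdot\nabla f(b')-C_f\,q\sqrt\varepsilon,$$
*where $C_f$ depends only on $f$ and the domain.*

*Proof.* Scale $f$ so that $\mathcal A_{\theta f}$ is defined for $\theta\in[0,1]$. Put $p(\theta)=P_b(\theta f)-P_{b'}(\theta f)$ and $\Delta=\nabla f(b)-\nabla f(b')$. The mechanism's expected allocation is within $O(\varepsilon)$ of the rule's. The incentive constraints of $b$ and $b'$ therefore give
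$$\theta\,b'\cdot\Delta-C\varepsilon\le p(\theta)\le\theta\,b\cdot\Delta+C\varepsilon.$$
Hence the polynomial $h(\theta)=(p(\theta)-p(0))/\theta$ satisfies
$$b'\cdot\Delta-2C\varepsilon/\theta\le h(\theta)\le b\cdot\Delta+2C\varepsilon/\theta.$$
In particular, $|h|\le C'$ on $[\varepsilon,1]$, where $C'$ depends only on $f$ and the domain.

Let $M=\max_{[0,1]}|h|$. Markov's inequality for polynomials of degree at most $q$ states that $|h'|\le2q^2M$ on $[0,1]$. Thus $M\le C'+2q^2\varepsilon M$, so $M\le2C'$. Taking $\theta=\sqrt\varepsilon/q$ gives
$$h(0)\le h(\theta)+4C'q^2\theta\le b\cdot\Delta+(2C+4C')\,q\sqrt\varepsilon.$$
By Lemma 7.2, the integral in (9) equals $h(0)$. Substituting proves the claim. ∎

### 7.3 Rigidity outside dimension one

**Lemma 7.4.** *Suppose $T$ is not contained in a line. Let $(D_{b,b'})_{b,b'\in T}$ be any additive family of linear functionals on $C^\infty(\mathbb R^d)$ such that $D_{b,b'}(f)\ge(b-b')\cdot\nabla f(b')$ whenever $f$ is convex on $\Omega$. Then*
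$$D_{b,b'}(f)=f(b)-f(b')\qquad\text{for every smooth }f.$$

*Proof.* The family $\Gamma_{b,b'}(f)=D_{b,b'}(f)-f(b)+f(b')$ is linear and additive. Fix $b\ne b'$. For convex $f$, both $D_{b,b'}(f)$ and $f(b)-f(b')$ lie between $(b-b')\cdot\nabla f(b')$ and $(b-b')\cdot\nabla f(b)$. So
$$|\Gamma_{b,b'}(f)|\le(b-b')\cdot\big(\nabla f(b)-\nabla f(b')\big)\qquad\text{for }f\text{ convex on }\Omega.\tag{10}$$
In particular, $\Gamma$ vanishes on affine functions.

*Step 1: if $f$ vanishes on the line through $b$ and $b'$, then $\Gamma_{b,b'}(f)=0$.*

Use affine coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $b'=(0,0)$ and $b=(1,0)$. Choose $c$ with $s+c>0$ on $\Omega$. Let $Q$ be a smooth function that equals $|y|^2+|y|^2/(s+c)$ near $\Omega$. Its second derivative in a unit direction $(\eta,\zeta)$ is
$$2|\zeta|^2+\frac2{s+c}\Big|\zeta-\frac{\eta y}{s+c}\Big|^2.$$
This is non-negative, and is zero only if $\zeta=0$ and $y=0$.

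Fix $\delta>0$. At those points and directions, $f+\delta s^2$ has second derivative $2\delta$. Its second derivative is therefore positive on an open neighborhood of them. Outside that neighborhood, the second derivative of $Q$ has a positive lower bound, by compactness. Hence $F=f+\delta s^2+MQ$ is convex on $\Omega$ for large $M$.

Now (10) gives $|\Gamma_{b,b'}(F)|\le2\delta$, $|\Gamma_{b,b'}(\delta s^2)|\le2\delta$ and $\Gamma_{b,b'}(Q)=0$. So $|\Gamma_{b,b'}(f)|\le4\delta$ for every $\delta>0$.

*Step 2: general $f$.*

Subtract an affine function so that $f(b)=f(b')=0$. Then $f(b'+s(b-b'))=s(1-s)\varphi(s)$ for a smooth function $\varphi$.

Choose $b''\in T$ off the line. Take affine functions $\alpha$ and $\beta$ whose values at $(b,b',b'')$ are $(1,0,0)$ and $(0,1,0)$. The function $\psi=\alpha\beta\,\varphi(\alpha)$ agrees with $f$ on the line $bb'$, and vanishes on the lines $bb''$ and $b''b'$. Three applications of Step 1 give
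$$\Gamma_{b,b'}(f)=\Gamma_{b,b'}(\psi)=\Gamma_{b,b''}(\psi)+\Gamma_{b'',b'}(\psi)=0.\qquad∎$$

*Proof of Theorem 7.1.* Assume (i), and let $T$ be connected and tame. The closures of its quasi-convex pieces lie in $T$, and are quasi-convex by the Arzelà–Ascoli theorem. On each of them, $\rho$ is at most a constant times Euclidean distance. Since $T$ is connected, their intersection graph is connected. So $\rho$ is bounded and separable. Proposition 4.4 and Theorem 4.5 now give (ii). Clearly (ii) implies (iii).

It remains to prove the last statement, which shows that (iii) implies (i). Let $T$ be compact, disconnected and non-collinear. Suppose there are $(q_m,\varepsilon_m)$-transformations with $q_m^2\varepsilon_m\to0$. We may take all $\varepsilon_m>0$. Let $D^m$ be the corresponding functionals (9).

For convex $f$, Lemma 7.3 applied to $(b,b')$ and $(b',b)$ shows that $D^m_{b,b'}(f)$ is bounded in $m$. The same holds for every smooth $f$, since it is a difference of two smooth functions that are convex on $\Omega$. Taking limits along a free ultrafilter gives a family $D$ that satisfies the hypotheses of Lemma 7.4.

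Since $T$ is compact and disconnected, some smooth $f$ has $\nabla f=0$ on $T$ and $f(b)\ne f(b')$ for two types $b,b'$. By (9), $D^m_{b,b'}(f)=0$ for all $m$. So $D_{b,b'}(f)=0$, contradicting Lemma 7.4. ∎

Beyond tame sets, paths of finite length are necessary even for the older approach of keeping the allocation and computing payments by extra calls.

**Corollary 7.5.** *If a $(q,0)$-transformation exists, then in each compact non-collinear type space $T$, any two types are joined by a path.*

*Proof.* Fix $b,b'\in T$. Lemma 7.3 holds for every small $\varepsilon>0$, so Lemma 7.4 applies to (9) directly. It gives $|f(b)-f(b')|\le M\max_T|\nabla f|$ for all smooth $f$ and some finite $M$.

Let $W$ be the open $\eta$-neighborhood of $T$. For $x\in W$, let $\phi(x)$ be the minimum of $M+1$ and the Euclidean length distance from $b'$ to $x$ inside $W$. This function is locally 1-Lipschitz on $W$. Extend it by zero and mollify at scales tending to zero. The inequality then gives $\phi(b)\le M$. So $W$ contains a curve of length at most $M+1$ from $b'$ to $b$. Let $\eta\to0$ and apply the Arzelà–Ascoli theorem. ∎

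## 8. Optimality of the transformation

Consider one agent who receives one of $2k+2$ items or nothing, where $k\ge2$. Let $T_k$ be the set of non-negative value vectors that sum to 1 and have at most $k+1$ non-zero entries. This is a connected finite union of $k$-dimensional simplices, so Theorem 5.1 applies with exponent $k$.

Let $F$ be the set of types whose support is exactly the first $k+1$ items. Let $u$ be the type that is uniform on the other $k+1$ items.

**Theorem 8.1.** *Consider single-call transformations with error $\varepsilon<1/2$.*

*(a) For every such transformation on $T_k$ and almost every bid in $F$, the payment under the constant rule $\mathcal A_0$ has an infinite absolute moment of order $k/(k-1)$.*

*(b) No such transformation on $T_k$ is IR and has no positive transfers for all cycle-monotone rules.*

*(c) There is a compact $T\subset T_2$, any two points of which are joined by a path, on which no such transformation exists.*

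We first show that on these domains every transformation must use a decoy.

**Lemma 8.2.** *Let $T\subset T_k$ be compact, contain $u$ and meet $F$. Fix a single-call transformation on $T$ with error $\varepsilon<1/2$, and let $K_b$ be the law of its query at bid $b$. There are $\lambda>0$ and a non-negative measure $\nu$ such that*
$$K_b=\nu+\lambda\delta_b\qquad\text{for all }b\in(F\cap T)\cup\{u\}.\tag{11}$$
*Let $h_b(x)=\mathbb E_0[\,|P|\mid\text{query }x\,]$ at bid $b$. If $b,b'$ are joined by a path in $F\cap T$, and $f$ is smooth with $\nabla f(b)=\nabla f(b')=0$, then*
$$\lambda\,|f(b)-f(b')|\le C\int|\nabla f|\,(h_b+h_{b'})\,d\nu,\tag{12}$$
*where $C$ depends only on $k$.*

*Proof.* Let $\varphi$ be smooth and non-decreasing, and let $\xi\in\mathbb R^{2k+2}$. The field $x\mapsto\varphi(\xi\cdot x)\,\xi$ is the gradient of a convex function. Truthfulness for two distinct types $b,b'\in T$ therefore implies
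$$\big(\xi\cdot(b-b')\big)\int\varphi(\xi\cdot x)\,d(K_b-K_{b'})(x)\ge0.$$
The integral is continuous in $\xi$, so it vanishes when $\xi\perp b-b'$. On a bounded interval, every smooth function is a difference of two such $\varphi$. By the Cramér–Wold theorem, $K_b$ and $K_{b'}$ have the same projection onto $(b-b')^\perp$.

Take $b\in F\cap T$ and $b'=u$. Suppose $x,x'\in T$ and $x-x'=r(b-u)$ with $r>0$. Then $x$ is positive on the first $k+1$ items, so it is zero on the others. The reverse holds for $x'$. Hence $x=rb$ and $x'=ru$, and so $r=1$. Thus the projection is injective on $T$, except that it identifies $b$ with $u$. It follows that $K_b-K_u=\lambda_b(\delta_b-\delta_u)$ for some number $\lambda_b$.

For distinct $b,b'\in F\cap T$, the means of $K_b$ and $K_{b'}$ differ by $\lambda_b(b-u)-\lambda_{b'}(b'-u)$. This vector is parallel to $b-b'$, so its last coordinate gives $\lambda_b=\lambda_{b'}$. Call the common value $\lambda$.

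The rule that awards a favorite item is cycle-monotone. Under its transformation, the probabilities of getting one of the first $k+1$ items at $b$ and at $u$ differ by exactly $\lambda$. So $\lambda\ge1-2\varepsilon>0$. This proves (11), with $\nu=K_u-\lambda\delta_u$, which is non-negative because $K_b$ is.

Now let $f$ be convex on $\Omega$. By (11), the mechanism's expected allocation under $\mathcal A_{\theta f}$ at $t\in F\cap T$ is $\lambda\theta\nabla f(t)$ plus a constant vector. Apply Lemma 4.2 to the mechanism's utility function along the path, and compare with Lemma 7.2. This gives
$$\int\nabla f\cdot d(\sigma_b-\sigma_{b'})=\lambda\big(b\cdot\nabla f(b)-f(b)-b'\cdot\nabla f(b')+f(b')\big).$$
By linearity, the identity holds for all smooth $f$. By (8) with $q=1$, we have $|\sigma_b|\le Ch_bK_b$ as measures. When $\nabla f(b)=\nabla f(b')=0$, the point masses in (11) contribute nothing, and (12) follows. ∎

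*Proof of Theorem 8.1.* (a) Call $b\in F$ *good* if $\sup_{r>0}r^{-k}\nu(\{x:|x-b|\le r\})$ is finite. Almost every $b$ is good, by the Hardy–Littlewood maximal inequality applied to the projection of $\nu$ onto the affine hull of $F$.

Suppose two distinct good bids $b,b'$ both have finite moments of order $p=k/(k-1)$. Then $h_b+h_{b'}\in L^p(\nu)$, by Jensen's inequality and (11).

We use the classical cutoff which shows that a point has zero $k$-capacity. Let $\psi$ be smooth, equal to 1 on the unit ball, and equal to 0 outside the ball of radius 2. With $r=|b-b'|/2$, set
$$f_m(x)=\frac1m\sum_{j=1}^m\psi\big(2^j(x-b)/r\big).$$
Then $f_m=1$ near $b$ and $f_m=0$ near $b'$. The gradients of the summands are non-zero only on disjoint annuli. On the $j$-th annulus we have $|\nabla f_m|=O(2^j/m)$, and its $\nu$-measure is $O(2^{-jk})$. So $\int|\nabla f_m|^k\,d\nu=O(m^{1-k})$, which tends to zero.

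Hölder's inequality and (12) now give $\lambda\le0$, a contradiction. Thus at most one good bid has a finite moment.

(b) Suppose both properties hold. Under a deterministic constant rule, truthfulness makes the expected payment independent of the bid. Some type values the outcome at zero, so this payment is zero. With one call, expected payments are affine in the rule. Hence they all vanish under $\mathcal A_0$.

Fix $b\in F$ and a small $\theta>0$, and define
$$\mathcal A_\pm(t)=\bar a\pm\theta\,\mathbf 1[t=b]\,(1,\dots,1).$$
All types have the same coordinate sum, so both rules have the potential $\bar a\cdot t$. Their average is $\mathcal A_0$. Their expected payments are non-negative and average to zero, so they are all zero. But by (11), under $\mathcal A_+$ type $u$ then gains $\lambda\theta>0$ by bidding $b$.

(c) Identify a small square inside the triangle $F$ with $[0,1]^2$, by affine coordinates $(\alpha,\beta)$. Let $\mathcal C$ be the Cantor set. Let $T$ be the union of:

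- the base $[0,1]\times\{0\}$;
- the teeth $\{c\}\times(0,1]$ for $c\in\mathcal C$;
- a polygonal curve in $T_2$ from $(0,0)$ to $u$ that otherwise avoids the square.

This set is compact, and any two of its points are joined by a path. Suppose a transformation exists. The teeth are disjoint and uncountably many, so the tooth over some $c$ is $\nu$-null. Put $b=(c,1)$ and $b'=(c,0)$.

Choose a smooth $f$ that is 1 near $b$, and 0 near the base and the polygonal curve. Let $\varphi_m$ be smooth, equal to 1 near the level-$m$ Cantor interval containing $c$, and equal to 0 near the other level-$m$ intervals. Put $f_m=\varphi_m(\alpha)f$.

Then $f_m=1$ near $b$ and $f_m=0$ near $b'$. On $T$ we have $|\nabla f_m|\le|\nabla f|$, and $\nabla f_m\to0$ off the chosen tooth. Dominated convergence in (12) gives $\lambda\le0$, a contradiction. ∎

## 9. Open questions

**Bounded rebates.** For mechanisms that allocate according to their call, bounded rebates are possible on curves and on the domains of BKS, and impossible on $T_k$. Which connected domains admit them?

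**Beyond tame domains.** Path-separability and star-convexity are each sufficient, while connectedness by paths alone is not. We do not have a characterization for all compact sets.

**Disconnected domains.** Is $\Omega(\varepsilon^{-1/2})$ the right number of calls? Which domains admit a single call if the rule is promised to be deterministic?
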